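# Breaking the Jigsaw Pieces: What One Fragmented Client Identifies Inside a Confounded Block

Claude

*Autonomous unpublished manuscript*

## Abstract

In fragmented causal representation learning (CRL), a client observes an unknown linear mixture of some variables of a latent causal system and applies one soft intervention to each. The remaining variables act as confounders. Jigsaw-CRL recovers the client's causal order up to *blocks*, which it treats as indivisible. A block can contain every node, even when each node is confounded with at most two others. We ask whether blocks can be broken, and show that they can. For every global DAG and almost all parameters, one client recovers its bidirected graph exactly and splits its nodes into causally ordered pieces of size at most $\kappa+1$, where $\kappa$ is the maximum degree of that graph. This bound is optimal, and the algorithm runs in polynomial time for fixed $\kappa$. We then determine exactly which causal orders remain indistinguishable. For a generic mixed graph the answer is a bipartite matching condition. When each pair of the client's $m$ nodes is confounded with probability $\rho$, there is only one block, yet the entire order is identifiable up to a sharp threshold of $(1-\rho)m$ ancestors per node.

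## 1 Introduction

CRL seeks the causal variables behind a set of measurements, together with the relations among them. For linear models without confounding, one soft intervention per node determines the ancestral order (Squires et al., 2023). Xu and Zhang (2026) introduced a fragmented setting in which each client uses only part of the latent system. Marginalizing the rest creates bidirected edges. Their method, Jigsaw-CRL, recovers the strongly connected components of the resulting mixed graph, called blocks, and the order between them.

They describe the nodes of a block as entangled for a single client, and block-level recovery as the finest that the model allows. Their theorems do not depend on this description, and they give no lower bound for it. It matters because blocks grow easily. The chain $1\to2\to\cdots\to m$ with bidirected edges $i\leftrightarrow i+2$ is a single block, so block-level recovery says nothing about its order. We therefore ask: **can one client, with no additional data, break a block apart?**

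It can. The resolution available to a client is governed by how many nodes each node is confounded with, however large the block is. The extra information comes from reading a covariance difference as a quadratic form. Jigsaw-CRL uses the range of this form. The form also factors into two linear forms, one of which gives the direction in which the target's noise enters the observations. We show that the correct factors make the noise covariance sparsest, and we use them to order the nodes.

Some ambiguity does survive, which prompts a second question: **exactly which causal orders can a client not tell apart?** Roughly, each node confounded with $j$ allows one ancestor of $j$ to be added, removed or exchanged. A matching condition says which changes are possible.

**Our Contributions.** **1) Splitting blocks.** A single client recovers its bidirected graph and a causally ordered partition with parts of size at most $\kappa+1$ (Theorem 1). Each estimated latent variable mixes only with neighbors of its node (Corollary 1). **2) The exact limit.** We characterize all indistinguishable orders (Theorem 2), give a matching criterion for generic mixed graphs (Theorem 3), and decide from the graph in polynomial time whether a given ancestral relation is identifiable (Theorem 4). **3) A sharp threshold.** Under dense random confounding, we locate the point at which the full order stops being identifiable (Corollary 2).

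**Organization.** Section 2 gives the model. Section 3 splits blocks, and Section 4 determines what cannot be split. Section 5 treats examples and random confounding, and Section 6 concludes. Related work is in Appendix A, and the proofs follow it.

## 2 Problem Setup and Covariance Differences

**Notation.** We write $[x]_i$ for a coordinate of a vector, $e_i$ for a standard basis vector, and $\langle\cdot\rangle$ for a linear span. We fix one client and omit its index.

### 2.1 Problem formulation: one fragmented client

**Client model.** The client uses a set $O$ of $m$ nodes of a global linear structural equation model. It performs one soft intervention per node, changing that node's incoming weights and noise variance. Targets are unknown, so we name each node by the label of the intervention that targets it.

Marginalizing the other nodes gives a model of the following form (Xu and Zhang, 2026, Proposition 1 and the proof of Lemma 1):

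$$X=GZ,\qquad Z=AZ+Y,\qquad \operatorname{Cov}(Y)=\Sigma\succ0 .$$

Here $G$ has full column rank. The mixed graph has an edge $i\to j$ when $A_{ji}\ne0$, and an edge $i\leftrightarrow j$ when $i\neq j$ and $\Sigma_{ij}\ne0$. Its directed part is acyclic. We write $pa(j)$, $anc(j)$ and $sp(j)$ for the parents, ancestors and spouses (bidirected neighbors) of $j$. The sets $Pa(j)$, $Anc(j)$ and $Sp(j)$ also include $j$.

Intervention $j$ replaces $A$ and $\Sigma$ by

$$A^{(j)}=A+e_jd_j^\top,\qquad \Sigma^{(j)}=\Sigma+e_ju_j^\top+u_je_j^\top\succ0,$$

where $\operatorname{supp}d_j\subseteq pa(j)$ and $\operatorname{supp}u_j\subseteq Sp(j)$. We call any such collection of parameters a *client model*.

**Data.** The data are the observational covariance $C_0$ of $X$ and the interventional covariances $C_j$, $j\in O$. They are equivalent to the precision matrices used by Jigsaw-CRL. After restricting to the range of $C_0$, we may take $G$ to be square.

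**Blocks and confounding degree.** The *blocks* are the strongly connected components of the mixed graph when bidirected edges may be traversed both ways. The *confounding degree* is $\kappa=\max_j|sp(j)|$. A set of nodes is *ancestral* if it contains the ancestors of its members.

**Generic models.** We consider two ways to draw a client model. In both, $G$ is arbitrary.

- A *generic marginal* fixes any global DAG and any $O$. The global weights, noise variances and intervention parameters are drawn from a joint density.
- A *generic mixed model* fixes any mixed graph. The free entries of $A,\Sigma,d_j,u_j$ are drawn from a joint density.

The two differ because a hidden node with many children imposes rank constraints on $\Sigma$.

### 2.2 Factoring the covariance differences

Put $M=G(I-A)^{-1}$, so that $X=MY$. Let $w_j=(I-A)^{-\top}d_j$, which is supported on $anc(j)$.

**Proposition 1.** *The difference $D_j=C_j-C_0$ satisfies*

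$$D_j=M(e_jv_j^\top+v_je_j^\top)M^\top,\qquad v_j=u_j+\Sigma w_j+\big(u_j^\top w_j+\tfrac12w_j^\top\Sigma w_j\big)e_j. \tag{1}$$

This is a covariance version of the rank-two lemma of Xu and Zhang. Write $v_j=\eta_je_j+r_j$ with $[r_j]_j=0$. For $T,S\subseteq O$ define

$$b_j=Me_j,\qquad y_j=M\Sigma e_j,\qquad \Pi_j=\operatorname{range}(D_j),\qquad \Phi(T,S)=\langle b_t,\,y_s\mid t\in T,\ s\in S\rangle .$$

Thus $b_j$ is the direction in which $Y_j$ enters $X$, and $y_j=\operatorname{Cov}(X,Y_j)$. Both families are bases. Moreover $y_j\in\Phi(T,\emptyset)$ exactly when $Sp(j)\subseteq T$.

## 3 Splitting Blocks

### 3.1 Client-level assumptions

**Assumption 1 (Generic variance changes).** The numbers $\eta_j$, $j\in O$, are algebraically independent over the field $\mathbb F$ generated by the entries of $\Sigma$ and of all the $r_j$.

**Assumption 2 (No cancellation).** For all $j\in O$, $T\subseteq O$ and $S\subseteq O\setminus\{j\}$,

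$$\Pi_j\subseteq\Phi(T,S)\iff y_i\in\Phi(T,S)\text{ for every }i\in Anc(j).$$

A client model satisfying both assumptions is *regular*. Neither assumption restricts the graph.

**Proposition 2.** *Generic marginals and generic mixed models are almost surely regular. A generic mixed model also satisfies, almost surely, for all $j,T,S$,*

$$j\notin S\text{ and }y_j\in\Phi(T,S)\ \Longrightarrow\ b_s\in\Phi(T,S)\text{ for all }s\in Sp(j). \tag{2}$$

### 3.2 Frames

The quadratic form $x^\top D_jx=2(b_j^\top x)\big((Mv_j)^\top x\big)$ determines its two *factors* $b_j$ and $Mv_j$ up to scale. It does not say which is which. A *frame* is a choice of one factor $b'_j$ for every $j$.

**Lemma 1 (The true frame minimizes ranks).** *Under Assumption 1, every frame is a basis. Let $M'$ have columns $b'_j$, put $y'_j=C_0M'^{-\top}e_j$, and define $\Phi'$ from $b',y'$ as above. Then for all $T,S,j$,*

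$$\dim\Phi'(T,S)\ge\dim\Phi(T,S),\qquad \dim(\Phi'(T,S)+\Pi_j)\ge\dim(\Phi(T,S)+\Pi_j).$$

There can be $2^m$ frames, but a local test avoids enumerating them. Fix $i\in T$, choose a factor of $D_l$ for each $l\in T$, and let $B$ have these columns, indexed by $T$. The choice *passes for $(i,T)$* if

$$x=C_0^{-1}B(B^\top C_0^{-1}B)^{-1}e_i\quad\text{satisfies}\quad x^\top D_lx=0\text{ for all }l\notin T .$$

A factor of $D_j$ is *consistent* if, for every $i\in Sp(j)$, it belongs to a choice that passes for $(i,Sp(i))$. A node $j$ is *loose* if $Sp(j)$ is a bidirected clique and $\operatorname{supp}v_j\subseteq Sp(j)$.

**Lemma 2 (Local selection of factors).** *In a regular model:*

1. *Some choice passes for $(i,T)$ if and only if $Sp(i)\subseteq T$.*
2. *The factor $b_j$ is consistent. If a factor not parallel to $b_j$ is consistent, then $j$ is loose.*

A wrong factor can therefore survive only at a loose node. The algorithm places loose nodes first, after which these errors have no effect.

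### 3.3 Recovery algorithm and identifiability result

**Algorithm 1 (Split-Blocks).** The input is $C_0$ and $\{C_j\}_{j\in O}$.

1. Factor each $D_j$.
2. For each $i$, examine the sets $T\ni i$ in order of size. Set $Sp(i)$ to the first with a passing choice, and record all passing choices for it.
3. Pick a consistent factor $\hat b_j$ for each $j$. Let $\hat\Phi$ denote the subspaces of this frame.
4. Mark $j$ if $Sp(j)$ is a clique and $\Pi_j\subseteq\hat\Phi(Sp(j),\emptyset)$. Group the marked nodes by the set $Sp(j)$. Output these groups in any order, and let $S$ be their union.
5. While $S\ne O$, pick $j\notin S$ with $\Pi_j\subseteq\hat\Phi(Sp(j),S)$. Output $P=\{i\notin S:\Pi_i\subseteq\hat\Phi(Sp(j),S)\}$ and add $P$ to $S$.

**Theorem 1 (Blocks split into pieces of size $\kappa+1$).** *For a regular model, Algorithm 1 recovers the bidirected graph and outputs a partition $P_1,\dots,P_q$ of $O$ such that:*

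1. *every union $P_1\cup\dots\cup P_a$ is ancestral;*
2. *every piece lies inside one block and has at most $\kappa+1$ nodes.*

*It uses $(2m)^\kappa\operatorname{poly}(m)$ exact arithmetic operations, comparisons and square roots, and does not need to know $\kappa$.*

By Proposition 2, this applies to every client of every global DAG. For comparison, the subset search in Jigsaw-CRL is exponential in the block size, which can be $m$ when $\kappa=2$.

**Corollary 1 (Local recovery of latent variables).** *In a regular model, let $\hat M$ have columns $\hat b_j$ and put $\hat Z=\hat M^{-1}X$. Then $\hat Z$ is an invertible linear transform of $Z$, and*

$$\hat Z_i\in\operatorname{span}\{Z_l: l\in Pa(i)\text{ or }l\text{ is a loose spouse of }i\}.$$

The corresponding guarantee for Jigsaw-CRL allows mixing with the whole block of $i$ and with all its ancestor blocks.

## 4 The Exact Limit of Client-level Identifiability

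Fix a regular model. Let $\mathcal P$ be the set of ancestral orders of all regular client models with the same data. We describe a strict partial order on $O$ by its ancestor sets $anc'(j)$, and write $Anc'(j)=anc'(j)\cup\{j\}$.

**Theorem 2 (Indistinguishable orders).** *All regular models with the same data have the same bidirected graph. A strict partial order $anc'$ belongs to $\mathcal P$ if and only if, for all $j$, $T$ and $S\not\ni j$,*

$$\{y_i:i\in Anc'(j)\}\subseteq\Phi(T,S)\iff\{y_i:i\in Anc(j)\}\subseteq\Phi(T,S). \tag{3}$$

*In that case $anc'(j)\setminus anc(j)$ and $anc(j)\setminus anc'(j)$ each have at most $|sp(j)|$ elements.*

When $\kappa=0$ the order is unique, as in Squires et al. (2023). In general, (3) is a condition on ranks of submatrices of $\Sigma$. For generic mixed models it becomes graphical.

**Definition 1 (Matching rank).** Let $\nu_j(S)$ be the largest number of nodes $s\in S$ that can be assigned distinct representatives from the sets $Sp(s)\setminus Sp(j)$.

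**Theorem 3 (Matching criterion).** *For a generic mixed model, almost surely, a strict partial order $anc'$ belongs to $\mathcal P$ if and only if*

$$\nu_j(anc'(j))=\nu_j(anc(j))=\nu_j\big(anc(j)\cup anc'(j)\big)\qquad\text{for every }j. \tag{4}$$

The next result shows that stronger genericity assumptions cannot remove this ambiguity in general. It also shows that the ambiguity occurs for marginals of DAGs.

**Proposition 3.** *Take two mixed graphs with the same bidirected edges, whose directed parts are transitively closed and satisfy (4).*

1. *Remove any null set from the parameter space of the second. Almost every parameter of the first still has the same data as some remaining parameter of the second.*
2. *For almost all parameters in a nonempty open set, the first model and a regular competitor on the second graph are both marginals of global DAGs, with one hidden node per bidirected edge.*

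The set $\mathcal P$ can be exponentially large, but individual relations are easy to decide. Define

$$F_j=\{i:\nu_j(anc(j)\cup\{i\})=\nu_j(anc(j))\}.$$

Write $i\sqsubseteq j$ if every $F_l$ that contains $Anc(j)$ also contains $Anc(i)$. A sequence of distinct nodes is *feasible* if each member $j$ satisfies

$$\nu_j(\{i\text{ earlier than }j: i\sqsubseteq j\})=\nu_j(F_j).$$

Starting from the empty sequence, append nodes other than $a$ for as long as feasibility allows. Let $H(a)$ be the resulting set of nodes.

**Theorem 4 (Identifiable relations).** *For a generic mixed model, almost surely, the following hold for all $i\ne j$.*

1. *Node $i$ is an ancestor of $j$ in every order of $\mathcal P$ if and only if $j\notin H(i)$.*
2. *Node $i$ is an ancestor of $j$ in some order of $\mathcal P$ if and only if $i\sqsubseteq j$ and $i\in H(j)$.*

*Both conditions can be evaluated from the mixed graph in time polynomial in $m$, for any $\kappa$.*

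**Remark.** The strongly connected components of the relation in part 2 form the finest partition that admits one ordering valid for all of $\mathcal P$. These are the pieces that cannot be broken. The output of Algorithm 1 is valid for every regular model with the given data, so each component has at most $\kappa+1$ nodes.

## 5 Examples and Random Confounding

**One block with a fully identified order.** Take the chain $1\to\cdots\to m$ with $i\leftrightarrow i+2$, where $m\ge3$. The matrix $\Sigma$ is block diagonal with respect to parity, and $Sp(j)$ has the parity of $j$. Hence $y_{j-1}\in\Phi(Sp(j),S)$ only if $j-1\in S$. Taking $T=Sp(j)$ and $S=anc'(j)$ in (3) forces $j-1\in anc'(j)$. The whole order is therefore identified, although there is only one block.

**Optimality of $\kappa+1$.** Take a generic mixed model on $\kappa+1$ nodes with a complete bidirected graph. Every $\nu_j$ vanishes, so every order belongs to $\mathcal P$. The size bounds in Theorems 1 and 2 are therefore optimal for every $\kappa$.

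**Dense confounding.** A large confounding degree does not by itself prevent identification.

**Corollary 2 (Sharp threshold).** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. Take any DAG on $m$ nodes and let $\alpha=\max_j|anc(j)|$. Add each bidirected edge independently with probability $\rho$, and draw a generic mixed model. With probability $1-e^{-\Omega(m)}$ there is a single block, and:*

1. *if $\alpha\le(1-\rho-\varepsilon)m$, the ancestral order is identifiable;*
2. *if $\alpha\ge(1-\rho+\varepsilon)m$, it is not.*

## 6 Conclusion

The blocks of Jigsaw-CRL can be broken using the same data that identify them. One client recovers its bidirected graph and orders its nodes up to pieces of size $\kappa+1$. Theorems 2–4 describe the remaining ambiguity exactly. Every ancestral relation certified inside a block is also a global one, so it can be passed to cross-client assembly.

Our results concern exact covariances, and we give no finite-sample guarantee. Equivalence is taken among regular client models. Further knowledge of the hidden nodes, such as a bound on their number, may shrink $\mathcal P$. We also leave open whether the running time must be exponential in $\kappa$.

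## Appendix A: Related Work

**Linear CRL from soft interventions.** The closest works are Squires et al. (2023) and Xu and Zhang (2026). We take from them the model, the rank-two structure of an intervention, and the strategy of growing an ancestral set. The first assumes uncorrelated noise, and the second stops at blocks. Jin and Syrgkanis (2023) and Leyes Carreno et al. (2024) study the limits of soft interventions in linear models with independent non-Gaussian noise.

**CRL with confounding.** Li, Pan and Bareinboim (2024) give disentanglement criteria under confounding, with the latent graph as an input. The preprint arXiv:2612.16087 approaches correlated disturbances through instrumental variables. Here the graph is unknown, and the only input is one covariance matrix per environment.

**Confounded models of observed variables.** Using covariance differences to cancel stable confounding goes back at least to Rothenhäusler et al. (2015). P. Li (2026) studies graph recovery from targeted covariance changes. Jaber et al. (2020) characterize equivalence under soft interventions through distributional invariances. Xu, Hyvärinen and Magliacane (2026) recover a mixed graph by first identifying dependent noises, with the causal variables observed and the directed weights fixed across domains. In our setting the variables are mixed and the weights change.

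**Combinatorial tools.** Discarding the equations at the spouses of a node, then testing the rank of those that remain, is the idea behind the half-trek criterion (Foygel et al., 2012). There it identifies weights on a known graph. Dai et al. (2026) use transversal matroids, whose rank functions are matching ranks, to describe equivalence of non-Gaussian models. Lemma 2 is related to the description of linear maps preserving a zero pattern by Draisma et al. (2013). The greedy step in Theorem 4 is the standard argument for antimatroids (Korte et al., 1991).

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Since $[w_j]_j=0$ and $I-A^{(j)}=(I-e_jw_j^\top)(I-A)$, we have

$$C_j=M(I+e_jw_j^\top)\Sigma^{(j)}(I+w_je_j^\top)M^\top. \tag{5}$$

Also $\Sigma^{(j)}w_j=\Sigma w_j+(u_j^\top w_j)e_j$ and $w_j^\top\Sigma^{(j)}w_j=w_j^\top\Sigma w_j$. Expanding (5) gives (1). ∎

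All our constructions commute with invertible linear changes of $X$. In the remaining proofs we therefore take $M=I$ unless $M$ is displayed. Then $b_j=e_j$ and $y_j=\Sigma e_j$. Under Assumption 1 we have $\eta_j\neq0$, so $\Pi_j=\langle e_j,r_j\rangle$.

**Proof of Proposition 2.** Almost surely the drawn parameters are algebraically independent over $\mathbb Q$, so we treat them as indeterminates. We begin with a generic marginal, and call the nodes outside $O$ hidden.

*Assumption 1.* The changes in noise variance do not enter $\Sigma$ or any $r_j$. Each $\eta_j$ is half the variance change at $j$, plus a polynomial in parameters other than the variance changes. This proves Assumption 1.

*Formulas for the marginal.* Let $\theta$ consist of the baseline noise variances and the weights of edges with a hidden tail. Let $\tilde Z$ solve the global system with all edges out of $O$ deleted. Then $Y=\tilde Z_O$, so $\Sigma$ has entries in $\mathbb Q(\theta)$.

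Fix $j$, and let $\omega_j$ be its global noise variance. For each global parent $l$ of $j$, let $a_{jl}$ be the edge weight and $\delta_l$ its change under the intervention. For hidden parents $h$, put $g_h=\operatorname{Cov}(Y,\tilde Z_h)$, a vector over $\mathbb Q(\theta)$. Summing over hidden parents,

$$y_j=\omega_je_j+\sum_ha_{jh}g_h,\qquad v_j\equiv\sum_h\delta_hg_h+\sum_{i\in anc(j)}[w_j]_i\,y_i\pmod{e_j}. \tag{6}$$

Here $[w_j]_i$ is the sum, over global directed paths from $i$ to $j$, of the product of the edge weights, with the last weight replaced by its change. All these polynomials have nonnegative coefficients. No terms cancel, so $d_j$ and $u_j$ have the supports required of a client model.

The coefficients $\delta_h$ and $[w_j]_i$ in (6) are linearly independent over $\mathbb Q(\theta)$. To see this, regard them as nonzero polynomials in the variables outside $\theta$, each of which belongs to an edge. In every monomial of $[w_j]_i$, the earliest tail lying in $O$ is $i$. The monomial $\delta_h$ has no tail in $O$. So these polynomials have pairwise disjoint sets of monomials.

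Now fix $T$ and $S\not\ni j$. The orthogonal complement of $\Phi=\Phi(T,S)$ has a basis over $\mathbb Q(\theta)$. Let $x$ be any member of that basis, so that

$$[x]_T=0,\qquad [\Sigma x]_S=0.$$

*Forward implication of Assumption 2.* Suppose $\Pi_j\subseteq\Phi$. Then $x^\top e_j=x^\top v_j=0$. Linear independence of the coefficients in (6) gives $x^\top g_h=0$ for all $h$, and $x^\top y_i=0$ for all $i\in anc(j)$. The first formula in (6) then gives $x^\top y_j=0$.

*Reverse implication.* By (6), it suffices to show that $y_j\in\Phi$ forces $e_j$ and every $g_h$ into $\Phi$. If $y_j\in\Phi$, there is a vector $z$ over $\mathbb Q(\theta)$ with

$$[z]_j=1,\qquad \operatorname{supp}z\subseteq S\cup\{j\},\qquad \operatorname{supp}(\Sigma z)\subseteq T.$$

Apply a partial derivative $\partial$ to the identity $x^\top\Sigma z=0$. The term $(\partial x)^\top\Sigma z$ vanishes because $\partial x$ is zero on $T$. The term $x^\top\Sigma\,\partial z$ vanishes because $\partial z$ is supported on $S$. Thus

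$$x^\top(\partial\Sigma)z=0 .$$

Differentiating in $\omega_j$ gives $\partial\Sigma=e_je_j^\top$, hence $[x]_j=0$. Differentiating in $a_{jh}$ gives $\partial\Sigma=e_jg_h^\top+g_he_j^\top$, hence $x^\top g_h=0$, as required.

*Generic mixed models.* The free entries $[u_j]_j$ give Assumption 1. Let $\theta$ be the free entries of $\Sigma$. Then (6) holds with $h$ ranging over $sp(j)$ and

$$g_h=e_h,\qquad \omega_j=\Sigma_{jj},\qquad a_{jh}=\Sigma_{jh},\qquad \delta_h=[u_j]_h.$$

The $[w_j]_i$ are now path polynomials in $A$ and $d_j$. They have disjoint sets of monomials and do not involve the $\delta_h$. Both arguments above apply unchanged, and the second proves (2). ∎

## Appendix C: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $J$ be the set of nodes at which the frame chooses $v_j$. After rescaling its columns, the frame is

$$N(t)=I+\sum_{j\in J}t_jr_je_j^\top\qquad\text{evaluated at }t_j=1/\eta_j. \tag{7}$$

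These values are algebraically independent over $\mathbb F$. Since $\det N(0)=1$, the frame is a basis.

The vectors $N(t)e_i$ and $\Sigma N(t)^{-\top}e_i$ are rational in $t$ over $\mathbb F$, and equal $b_i$ and $y_i$ at $t=0$. The generators $e_j,r_j$ of $\Pi_j$ are constant vectors over $\mathbb F$. Any minor formed from these vectors that is nonzero at $t=0$ is a nonzero rational function over $\mathbb F$. It is therefore nonzero at the values in (7). This gives both inequalities. ∎

For a frame $N$, let $Sp'(i)$ be the support of column $i$ of $\Sigma'=N^{-1}\Sigma N^{-\top}$. Since $y'_i=N\Sigma'e_i$, we have $Sp'(i)\subseteq T$ exactly when $\dim\Phi'(T,\{i\})=|T|$. Lemma 1 thus gives

$$Sp(i)\subseteq Sp'(i). \tag{8}$$

Assumption 2 with $S=\emptyset$, together with $\eta_j\ne0$, gives

$$\operatorname{supp}v_j=\bigcup_{i\in Anc(j)}Sp(i). \tag{9}$$

**Proof of Lemma 2.** *Part 1.* Extend the choice on $T$ to a frame $N$ by using the true factors outside $T$. Scale it as in (7), which does not affect the test. The test vector $x$ is the unique vector with $\Sigma x\in\operatorname{range}(B)$ and $B^\top x=e_i$. Its entries lie in $\mathbb F(\eta_l:l\in T)$. For $l\notin T$,

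$$x^\top D_lx=2[x]_l\big(\eta_l[x]_l+r_l^\top x\big).$$

By Assumption 1 this vanishes exactly when $[x]_l=0$. So the choice passes exactly when $x=N^{-\top}e_i$. By uniqueness of $x$, this is equivalent to $y'_i\in\operatorname{range}(B)$, that is, to $Sp'(i)\subseteq T$.

By (8), passing implies $Sp(i)\subseteq T$. Conversely, the true factors pass whenever $Sp(i)\subseteq T$.

*Part 2.* The last sentence shows that $b_j$ is consistent. Suppose that $r=r_j\ne0$ and that $v_j$ is consistent. For each $i\in Sp(j)$, some frame (7) with $j\in J$ then has $\Sigma'_{il}=0$ for all $l\notin Sp(i)$.

By algebraic independence, these equations hold identically in $t$. Set every variable except $t_j$ to zero. Then $N^{-1}=I-t_jre_j^\top$ and

$$\Sigma'=\Sigma-t_j(ry_j^\top+y_jr^\top)+t_j^2\Sigma_{jj}rr^\top .$$

Comparing coefficients gives, for all $i\in Sp(j)$ and $l\notin Sp(i)$,

$$[r]_i\Sigma_{jl}+\Sigma_{ij}[r]_l=0,\qquad [r]_i[r]_l=0 .$$

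The first equation with $i=j$ gives $\operatorname{supp}v_j\subseteq Sp(j)$. By (9), $\operatorname{supp}r=sp(j)$. The second equation then shows that any two spouses of $j$ are spouses of each other. Hence $j$ is loose. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemma 2, line 2 recovers every $Sp(i)$. The frame $\hat b$ differs from $b$, up to scale, only at loose nodes.

**Step 1: the required subspaces are correct.** Suppose $f\in Sp(j)$ is loose. Then $j$ belongs to the clique $Sp(f)$, so $Sp(f)\subseteq Sp(j)$. Both factors of $D_f$ therefore lie in $\Phi(Sp(j),\emptyset)$. Comparing dimensions gives

$$\hat\Phi(Sp(j),\emptyset)=\Phi(Sp(j),\emptyset).$$

In particular, line 4 marks exactly the loose nodes.

In any frame, $\Phi'(\emptyset,S)=C_0\langle b'_l\mid l\notin S\rangle^\perp$. If $S$ contains all loose nodes, this space is the same for $\hat b$ and $b$. Hence $\hat\Phi(Sp(j),S)=\Phi(Sp(j),S)$ throughout line 5.

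**Step 2: the initial groups.** Let $f$ be loose and let $a\in anc(f)$. By (9), $Sp(a)\subseteq Sp(f)$. In particular $a$ lies in the clique $Sp(f)$, so $Sp(a)=Sp(f)$. Also $\operatorname{supp}v_a\subseteq\operatorname{supp}v_f$ by (9). Thus $a$ is loose and belongs to the group of $f$.

Every group is therefore ancestral. It is contained in a clique $Sp(f)$, so it lies in one block and has at most $\kappa+1$ nodes.

**Step 3: the later pieces.** Suppose $S\ne O$ is ancestral. Some $j\notin S$ has $anc(j)\subseteq S$. Since $y_j\in\Phi(Sp(j),\emptyset)$, Assumption 2 shows that this $j$ satisfies the test in line 5. So the algorithm can proceed.

Let $j$ now be any node selected in line 5, and put $W=\Phi(Sp(j),S)$. By Assumption 2, the new piece is

$$P=\{i\notin S: y_a\in W\text{ for all }a\in Anc(i)\}.$$

It contains $j$, and this description shows that $S\cup P$ is ancestral. The vectors $y_i$ with $i\in S\cup P$ are independent and lie in $W$. Therefore

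$$|S|+|P|\le\dim W\le|S|+|Sp(j)|,$$

which gives $|P|\le\kappa+1$.

The matrix $\Sigma$ is block diagonal with respect to the connected components of the bidirected graph. Suppose $i\in P$ lies in a component $K$ that does not contain $j$. Projecting $y_i\in W$ onto the coordinates in $K$ gives $y_i\in\langle y_s\mid s\in S\cap K\rangle$, contradicting independence. So $P$ lies in one bidirected component, and hence in one block.

**Step 4: running time.** For each $i$, line 2 runs at most $\sum_{s\le\kappa}\binom{m-1}{s}2^{s+1}$ tests, each of polynomial cost. Line 3 scans the recorded choices. The other lines take polynomial time. ∎

**Proof of Corollary 1.** Scale the frame as in (7), with $J$ consisting of loose nodes. Then

$$Y_i=\hat Z_i+\sum_{f\in J\cap sp(i)}t_f[r_f]_i\hat Z_f. \tag{10}$$

Two loose spouses have the same set $Sp$, so they belong to the same group. For a group $\Gamma$, the equations (10) with $i\in\Gamma$ therefore involve only $\hat Z_\Gamma$. Since $\Gamma$ is ancestral,

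$$\operatorname{span}\hat Z_\Gamma=\operatorname{span}Y_\Gamma=\operatorname{span}Z_\Gamma .$$

If one member of $\Gamma$ is a spouse of $i$, then $\Gamma\subseteq Sp(i)$. Finally, $Y_i\in\operatorname{span}Z_{Pa(i)}$. Solving (10) for $\hat Z_i$ proves the claim. ∎

## Appendix E: Proof of Theorem 2

**Necessity.** Take a second regular model with the same data, and mark its objects with primes. The true frame of each model is a frame of the other. Applying Lemma 1 in both directions makes all its inequalities equalities. Consequently

$$y_i\in\Phi(T,S)\iff y'_i\in\Phi'(T,S),\qquad \Pi_j\subseteq\Phi(T,S)\iff\Pi_j\subseteq\Phi'(T,S).$$

The first equivalence with $S=\emptyset$ shows that the bidirected graphs agree. Combining both equivalences with Assumption 2 for each model gives (3).

**Sufficiency.** Suppose $anc'$ satisfies (3). The space $\Phi(Sp(j),anc'(j))$ contains $y_i$ for all $i\in Anc'(j)$. By (3) and Assumption 2, it contains $\Pi_j$. We can therefore write

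$$v_j=\tilde u_j+\Sigma w'_j,\qquad \operatorname{supp}\tilde u_j\subseteq Sp(j),\qquad \operatorname{supp}w'_j\subseteq anc'(j). \tag{11}$$

Choose any $A'$ with $A'_{ji}\ne0$ exactly when $i\in anc'(j)$. Keep $\Sigma$, and set

$$G'=M(I-A'),\qquad d'_j=(I-A')^\top w'_j,\qquad u'_j=\tilde u_j-\big(\tilde u_j^\top w'_j+\tfrac12w_j'^\top\Sigma w'_j\big)e_j .$$

By transitivity, $d'_j$ is supported on the new parents of $j$. These parameters give the same $M$, $\Sigma$ and $v_j$, so by (1) they give the same data. By (5), each new interventional noise covariance is congruent to $C_j$, and is therefore positive definite. Assumption 1 is unchanged, and Assumption 2 follows from (3).

**The size bound.** By (3), the space $\Phi(Sp(j),anc(j))$ contains $y_i$ for all $i\in Anc(j)\cup anc'(j)$. These vectors are independent, and the space has dimension at most $|sp(j)|+|Anc(j)|$. This bounds $|anc'(j)\setminus anc(j)|$. Exchanging the two orders gives the other bound. ∎

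## Appendix F: Proofs of Theorem 3 and Proposition 3

**Proof of Theorem 3.** We first check that the rank of a submatrix of $\Sigma$ equals the size of a maximum matching in its support. Symmetry of $\Sigma$ is the only complication.

Consider a square submatrix with rows $R$ and columns $S$. A nonzero term of its determinant corresponds to a bijection $\pi:S\to R$. The arrows $s\to\pi(s)$ form disjoint cycles, and paths from $S\setminus R$ to $R\setminus S$. The monomial determines the underlying undirected edges, so it determines $\pi$ up to reversing cycles. Reversing a cycle preserves the sign. Hence no terms cancel, and the rank statement follows.

In particular,

$$\dim\Phi(Sp(j),S)=|Sp(j)|+\nu_j(S).$$

Put $L_j=\Phi(Sp(j),anc(j))$ and $L'_j=\Phi(Sp(j),anc'(j))$. Condition (4) says exactly that $L_j=L'_j$ for all $j$.

For $j\notin S$, property (2) shows that the right side of (3) is equivalent to $L_j\subseteq\Phi(T,S)$. Likewise, the left side is equivalent to $L'_j\subseteq\Phi(T,S)$. So (4) implies (3). Conversely, applying (3) to the spaces $L_j$ and $L'_j$ gives $L_j=L'_j$. Theorem 2 completes the proof. ∎

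**Proof of Proposition 3.** *Part 1.* For a transitively closed graph, $d_j\mapsto w_j$ is an invertible map on vectors supported on $anc(j)$. The formulas in Appendix E show that

$$\big(M,\ \Sigma,\ A,\ (w_j,\tilde u_j)_j\big),\qquad \tilde u_j=v_j-\Sigma w_j,$$

are smooth coordinates on the parameter space. The data and the positivity constraints depend only on $(M,\Sigma,v)$, where $v=(v_j)_j$.

For fixed $(M,\Sigma)$, the map $(A,w,\tilde u)\mapsto v$ is a linear surjection onto $\prod_jM^{-1}L_j$. For almost every $\Sigma$, this target space is the same for the two graphs, by (4). By Fubini's theorem, for almost every $(M,\Sigma)$ and almost every admissible $v$, the fiber for the second graph is not contained in the removed null set. The exceptional triples pull back to a null set for the first graph, again by Fubini's theorem.

*Part 2.* Let $\Sigma$ be strictly diagonally dominant. For each edge $j\leftrightarrow s$, add a hidden source of unit variance with children $j$ and $s$. Give its two edges weights of magnitude $|\Sigma_{js}|^{1/2}$ and product $\Sigma_{js}$. The remaining noise variances are positive, and the marginal has noise covariance $\Sigma$.

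Every sufficiently small $u_j$ supported on $Sp(j)$ is realized by changing the weights from hidden parents into $j$, and the noise variance at $j$. For $\Sigma$ near a fixed generic matrix, the solution of (11) can be chosen linear in $v_j$, with bounded coefficients. If the original interventions are small, the competitor's are therefore small too. Both models are then realized by this construction. ∎

## Appendix G: Proof of Theorem 4

By Appendix F, $F_l=\{i:y_i\in L_l\}$. Theorem 3 says that $anc'\in\mathcal P$ exactly when, for every $l$,

$$anc'(l)\subseteq F_l\qquad\text{and}\qquad\nu_l(anc'(l))=\nu_l(F_l). \tag{12}$$

Let $K_l=\{i\in F_l:\nu_l(F_l\setminus\{i\})<\nu_l(F_l)\}$. By (12), $K_l\subseteq anc'(l)$ for every order in $\mathcal P$.

**Step 1: an invariant of the class.** We claim that every $anc'\in\mathcal P$ satisfies

$$Anc'(i)\subseteq F_l\iff i\in K_l\ \text{ or }\ L_i\subseteq L_l. \tag{13}$$

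If $i\in K_l$, then $Anc'(i)\subseteq anc'(l)\subseteq F_l$ by transitivity. If $L_i\subseteq L_l$, then $Anc'(i)\subseteq F_i\subseteq F_l$.

Conversely, suppose $Anc'(i)\subseteq F_l$ and $i\notin K_l$. Then $y_i\in L_l=\Phi(Sp(l),F_l\setminus\{i\})$. By (2), $L_l$ contains $b_s$ for all $s\in Sp(i)$. It therefore contains $\Phi(Sp(i),anc'(i))=L_i$. This proves (13).

The right side of (13) does not depend on $anc'$. So the preorder $\sqsubseteq$ is the same whichever member of $\mathcal P$ is used to define it. In particular, $i\in anc'(j)$ implies $i\sqsubseteq j$. Also $i\sqsubseteq j$ implies $i\in F_j$, by taking $l=j$ in the definition.

**Step 2: feasible sequences.** By Step 1 and (12), every topological ordering of a member of $\mathcal P$ is feasible. Conversely, a feasible sequence of all nodes defines a strict partial order by

$$anc'(j)=\{i\text{ earlier than }j:i\sqsubseteq j\}.$$

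This order satisfies (12), so it belongs to $\mathcal P$.

A node that can be appended to a sequence remains appendable when its set of predecessors grows. This has two consequences. First, every feasible sequence extends to a full one, by appending the missing nodes in a true topological order. Second, $H(a)$ contains every feasible sequence that avoids $a$. Otherwise the first member of that sequence outside $H(a)$ could still be appended.

Thus $j\in H(i)$ exactly when some full feasible sequence places $j$ before $i$.

**Step 3: conclusion.** Node $i$ is not an ancestor of $j$ in a given order exactly when some topological ordering places $j$ before $i$. With Step 2, this proves part 1.

By Steps 1 and 2, some member of $\mathcal P$ has $i\in anc'(j)$ exactly when $i\sqsubseteq j$ and some full feasible sequence places $i$ before $j$. This proves part 2. All the sets involved are computed with polynomially many bipartite matchings. ∎

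## Appendix H: Proof of Corollary 2

Put $R_j=O\setminus Sp(j)$. With probability $1-e^{-\Omega(m)}$, the bidirected graph is connected and

$$\big||R_j|-(1-\rho)m\big|\le\varepsilon m/2\qquad\text{for all }j.$$

Connectivity gives a single block.

Fix $j$ and $S\subseteq O\setminus\{j\}$, and condition on the bidirected edges at $j$. Suppose $\big||S|-|R_j|\big|\ge\varepsilon m/2-1$. Match every node of $S\cap R_j$ to itself. Then greedily match the smaller of the disjoint sets $S\setminus R_j$ and $R_j\setminus S$ into the larger. Each step has at least $\varepsilon m/2-1$ unexamined pairs available. Hence

$$\nu_j(S)=\min(|S|,|R_j|) \tag{14}$$

fails with probability at most $m(1-\rho)^{\varepsilon m/2-1}$. Take a union bound over the $m^2$ pairs $(j,S)$ in which $S$ differs from $anc(j)$ by at most one node.

Suppose $\alpha\le(1-\rho-\varepsilon)m$. Then (14) gives $\nu_j(anc(j))=|anc(j)|$, and adding any node outside $Anc(j)$ raises this rank. Condition (4) first forces $anc'(j)\subseteq anc(j)$, and then forces equality. The order is unique.

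Suppose instead that $|anc(j)|\ge(1-\rho+\varepsilon)m$ for some $j$. Let $i$ be the last ancestor of $j$ in a topological ordering. No node lies strictly between $i$ and $j$ in the ancestral order, so deleting this one relation leaves a strict partial order. By (14),

$$\nu_j(anc(j)\setminus\{i\})=|R_j|=\nu_j(anc(j)).$$

The new order satisfies (4), so it is a second member of $\mathcal P$. ∎
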